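# ORTHOGONAL PROCRUSTES ROTATION FROM ONE MATRIX EQUATION

Claude

*Autonomous unpublished manuscript*

A real matrix is in best least-squares agreement with a target of the same order, among all its orthogonal transforms, if and only if their cross-product is symmetric and positive semidefinite. This theorem of Fischer and Roppert, the central result in Ten Berge's treatment of Procrustes rotation, is given a short proof in which both directions follow from one matrix equation. No assumption on rank is made. No matrix decomposition, eigenvalue, square root, angle, or limit is used. The Eckart–Young decomposition, on which Ten Berge's proof rests, is then derived from the theorem by a compactness argument. His conditions for more than two matrices are recovered, and the proof is compared with earlier ones.

Key words: least-squares rotation, trace maximization, positive semidefinite matrices.

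## The Least-Squares Rotation Problem

Let $A_1$ and $A_2$ be real $n \times k$ matrices. A $k \times k$ matrix $T$ is called orthonormal when $T'T = TT' = I$, so reflections are allowed. For such $T$,

$$\operatorname{tr}\,(A_1T - A_2)'(A_1T - A_2) = \operatorname{tr} A_1'A_1 + \operatorname{tr} A_2'A_2 - 2g(T),$$

where

$$g(T) = \operatorname{tr} T'A_1'A_2 .$$

Fitting $A_1T$ to $A_2$ by least squares therefore amounts to maximizing $g$. Classical solutions include those of Green [1952] and Schönemann [1966].

A square matrix $M$ is symmetric and positive semidefinite (*SPSD*) when $M = M'$ and $x'Mx \ge 0$ for every vector $x$. Ten Berge [1977, Theorem 2] showed that the maximizers of $g$ are exactly those $T$ for which $T'A_1'A_2$ is *SPSD*, and built his rotation procedure for several matrices on this fact. He credited the theorem to Fischer and Roppert [1965], and replaced their use of calculus by the Eckart–Young, or singular value, decomposition [Eckart & Young, 1936]. A later proof by Bernal and Lawrence [2019, Corollary 1] uses an optimally chosen plane rotation and the spectral theorem.

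The proof below needs only the definitions just given and the elementary rules for traces. Its one device is to write an orthonormal matrix as $I - cW$ and to leave the positive factor $c$ free. This factor absorbs every normalization, and it cannot affect the sign of a change in $g$.

## The Condition for a Best Fit of Two Matrices

*Theorem 1* [Fischer & Roppert, 1965; Ten Berge, 1977]. An orthonormal matrix $T$ maximizes $g$ among all orthonormal $k \times k$ matrices if and only if $M = T'A_1'A_2$ is *SPSD*.

*Proof.* The competitors of $T$ are the matrices $TR'$ with $R$ orthonormal, and $g(TR') = \operatorname{tr} RM$. Write $R = I - cW$ with $c > 0$. Then $g(T) - g(TR') = c \operatorname{tr} WM$, and the equation $R'R = I$ becomes

$$W + W' = c\,W'W. \tag{1}$$

Hence $T$ is a maximizer if and only if $\operatorname{tr} WM \ge 0$ for every $W$ that satisfies (1) with some $c > 0$.

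Let $M$ be *SPSD*. Then for every such $W$,

$$2 \operatorname{tr} WM = \operatorname{tr}\,(W + W')M = c \operatorname{tr} WMW' \ge 0, \tag{2}$$

because each diagonal entry of $WMW'$ has the form $x'Mx$.

Conversely, let $T$ be a maximizer. For $x \ne 0$, the matrix $W = xx'$ satisfies (1) with $c = 2/(x'x)$, so

$$\operatorname{tr} WM = x'Mx \ge 0. \tag{3}$$

For $i < j$ and any number $t$, let $W$ have the block

$$\begin{bmatrix} 1 & t \\ -t & 1 \end{bmatrix}$$

in rows and columns $i, j$, and zeros elsewhere. It satisfies (1) with $c = 2/(1 + t^2)$, so

$$\operatorname{tr} WM = M_{ii} + M_{jj} + t\,(M_{ji} - M_{ij}) \ge 0. \tag{4}$$

This holds for every $t$, so the coefficient of $t$ is zero. Thus $M$ is symmetric, and by (3) it is *SPSD*. □

The proof makes no distinction between singular and nonsingular $M$. It uses only the four arithmetic operations and the order of the numbers. Theorem 1 therefore holds, with the same proof, over any ordered field.

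## The Eckart–Young Decomposition as a Consequence

Over the real numbers a maximizer is usually obtained from the Eckart–Young decomposition. Since Theorem 1 was proved without that decomposition, it can be used to establish it. The idea of weighting a trace by a diagonal matrix with distinct entries is borrowed [von Neumann, 1937; see also Brockett, 1988; Moore, Mahony & Helmke, 1994].

*Theorem 2.* Every real $k \times k$ matrix $X$ can be written as $PDQ'$, with $P$ and $Q$ orthonormal and $D$ diagonal and nonnegative.

*Proof.* Let $\Delta = \operatorname{diag}(1, 2, \ldots, k)$. The orthonormal matrices form a compact set, so some orthonormal pair $P, Q$ maximizes

$$\operatorname{tr} P'XQ\Delta = \operatorname{tr} Q'X'P\Delta. \tag{5}$$

Put $D = P'XQ$. Apply Theorem 1, with $A_1 = I$, first to $P$ with target $XQ\Delta$ and then to $Q$ with target $X'P\Delta$. It shows that $D\Delta$ and $D'\Delta$ are both *SPSD*. Their symmetry gives

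$$jD_{ij} = iD_{ji}, \qquad jD_{ji} = iD_{ij}. \tag{6}$$

Hence $j^2D_{ij} = i^2D_{ij}$, and $D_{ij} = 0$ for $i \ne j$. The diagonal entries $iD_{ii}$ of $D\Delta$ are nonnegative, so those of $D$ are too. □

If $A_1'A_2 = PDQ'$, the choice $T = PQ'$ gives $M = QDQ'$, which is *SPSD*. By Theorem 1 this $T$ is a maximizer, and the maximum of $g$ is $\operatorname{tr} D$.

## Conditions for More Than Two Matrices

Let $A_1, \ldots, A_m$ be real $n \times k$ matrices and let $T_1, \ldots, T_m$ be orthonormal. Write

$$S_{ij} = T_i'A_i'A_jT_j, \qquad S_{i.} = \sum_{j \ne i} S_{ij}, \qquad S_i = S_{i.} + S_{ii}.$$

The criterion is now $g = \sum_{i<j} \operatorname{tr} S_{ij}$. Ten Berge [1977], building on Kristof and Wingersky [1971], obtained the following chain, in which each statement implies the next.

1. Every $S_{ij}$ is *SPSD*.
2. The matrices $T_1, \ldots, T_m$ maximize $g$.
3. Every $S_{i.}$ is *SPSD*.
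4. Every $S_i$ is *SPSD*.

*Proof.* Assume statement 1, and let $N_1, \ldots, N_m$ be orthonormal. With $N = N_iN_j'T_j$, Theorem 1 for the pair $A_i$, $A_jT_j$ gives

$$\operatorname{tr} N_i'A_i'A_jN_j = \operatorname{tr} N'A_i'A_jT_j \le \operatorname{tr} S_{ij}. \tag{7}$$

Summing over $i < j$ gives statement 2.

Assume statement 2. The terms of $g$ that involve $T_i$ add up to $\operatorname{tr} S_{i.}$, so $T_i$ maximizes this trace when the other matrices are held fixed. Theorem 1 for the pair $A_i$, $\sum_{j \ne i} A_jT_j$ gives statement 3.

Statement 4 follows from statement 3 on adding the *SPSD* matrix $S_{ii}$. □

These implications use only Theorem 1, so they too are independent of any decomposition. Examples showing that the converses can fail when $m > 2$ are given by Ten Berge [1977, Tables 1 and 2].

## Comparison with Earlier Proofs

Theorem 1 contains three claims: that the *SPSD* condition is sufficient, that semidefiniteness is necessary, and that symmetry is necessary. Table 1 shows how several proofs establish them.

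TABLE 1
Means Used for the Three Parts of Theorem 1

| Proof | Sufficiency | Semidefiniteness | Symmetry |
|---|---|---|---|
| Ten Berge [1977] | Eckart–Young decomposition | Eckart–Young decomposition | Eckart–Young decomposition |
| Bernal & Lawrence [2019] | Spectral theorem | Spectral theorem and a reflection | Plane rotation and a square root |
| Composite of known steps | Trace identity | Reflection | Plane rotation and a derivative or square root |
| Present proof | Equation (1) | Equation (1) | Equation (1) |

Ten Berge's proof is short once the decomposition is available, but he obtains the decomposition from the spectral theorem and a further lemma. The closest complete proof that I know in print is that of Bernal and Lawrence [2019, Propositions 2, 5 and 6], who also test $M$ against plane rotations and reflections. They diagonalize $M$ in both directions of the theorem. The recent treatment by Comănescu [2026] answers the finer question of extrema for each sign of the determinant, by means of Hessians and diagonalization.

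Several ingredients of the present proof are old. The matrices $I - cW$ behind (3) are the reflections of Householder [1958]. Those behind (4) are the plane rotations of Givens [1958], in the rational form associated with Cayley [1846]. The identity in (2), with $c = 1$, is also known. I recall it from proofs in continuum mechanics that the polar factor of a matrix is its nearest rotation. For that variational approach, which also yields the polar decomposition from an extremum, see Martins and Podio-Guidugli [1979].

The third row of Table 1 is the shortest proof that I can assemble from known steps in their usual form. It uses the identity just mentioned and a reflection, and obtains symmetry from

$$(1 - \cos\theta)(M_{ii} + M_{jj}) + \sin\theta\,(M_{ji} - M_{ij}) \ge 0. \tag{8}$$

To conclude from (8), one still has to differentiate at $\theta = 0$, estimate the two terms for small $\theta$, or solve for the best angle as Bernal and Lawrence do. The gain over this composite is smaller than the gain over the first two rows, and consists of two points. First, that remaining argument disappears, because (4) is linear in an unrestricted variable. Second, all three parts come from (1), so that no rotation or reflection has to be constructed separately. Both points result from leaving $c$ free. This use of (1) is the only thing claimed as new here, and I have not seen it elsewhere.

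A small example shows the difference in means. Let

$$M = \begin{bmatrix} 1 & 1 \\ 0 & 1 \end{bmatrix}.$$

To show that $\operatorname{tr} M = 2$ can be improved, the proofs of Ten Berge and of Bernal and Lawrence both construct the optimal rotation, which has irrational entries and gives the trace $\sqrt{5}$. Inequality (4) reads $2 - t \ge 0$, which fails at $t = 3$, and that settles the matter. If the improving rotation is wanted, then $c = 1/5$ and

$$R = \frac{1}{5}\begin{bmatrix} 4 & -3 \\ 3 & 4 \end{bmatrix}, \qquad \operatorname{tr} RM = \frac{11}{5}.$$
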